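# One Gradient Step Suffices for Batch-Aware Hierarchical Routing, with Tight and Dimension-Free Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-aware hierarchical routing (BAR) lets a Mixture-of-Experts layer load only $k$ of its $N$ experts for a batch of $n$ tokens. Its existing generalization guarantee needs pretrained experts, a warm-up phase, and order $\sqrt d$ iterations on minibatches of size order $d^2$, where $d$ is the token dimension. We prove that one joint SGD step gives zero test error, starting from a zero batch-level router, random experts, and arbitrary token-level routers. The number of training batches is independent of $d$. It is $\widetilde O(nN/k)$ when irrelevant patterns are rare and do not repeat within a batch. For long batches in high dimension, $\Theta(nN/k)$ is the exact worst-case order for SGD, over all step sizes and minibatch sizes. We also prove a separation: on a task that BAR learns with $O(\log d)$ token–expert evaluations, expert-choice routing alone needs $\Omega(d)$.

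## 1 Introduction

Sparse Mixture-of-Experts (MoE) layers save arithmetic by pairing each token with a few experts (Shazeer et al., 2017; Zhou et al., 2022). The tokens of one batch may still touch nearly every expert, so memory traffic stays high. BAR, introduced by Anonymous (2027), addresses this with a second router that chooses $k$ experts for the whole batch.

Theorem 1 of that paper states that SGD trains BAR to zero test error on a pattern-detection task. It uses $\Omega(v^2\sqrt{d\log v}/\eta_e)$ iterations, where $v$ is the number of tokens per expert and $\eta_e$ is the expert step size. Its proof uses $\Omega(v^2d^2)$ batches per iteration, or about $d^{5/2}$ in total at a constant step size. It assumes that some experts already attend to the decisive patterns. The stated saving in training computation, up to $N/k$, comes from comparing two sufficient conditions.

That analysis waits for the token-level routers to find the decisive token. We show that the wait is unnecessary. The batch-level router sees every token, and its first gradient already identifies the experts that should receive each class. Our contributions are the following.

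1. **Zero error after one step (Theorem 1).** We keep the architecture and training loss of Anonymous (2027). We remove the pretraining, the warm-up, the restriction on the token-level step size, and the dependence of the sample size on $d$. The trained model stays correct when it uses one expert and one token per batch.

2. **A matching lower bound (Theorem 2).** For $n\gtrsim N$ and large $d$, no choice of step sizes or minibatch size improves the order $nN/k$ under our assumptions.

3. **An unbounded computational saving (Theorem 3).** A lower bound for expert-choice routing shows that the batch-level router can save a factor $\Omega(d/\log d)$, even with $N$ fixed.

4. **Other initializations (Theorems 4 and 5).** Dimension-free bounds also hold for nonzero batch-level routers, for the true hinge loss, and for the pretrained experts assumed by Anonymous (2027).

### 1.1 Related Works

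**Training dynamics of MoE models.** The analysis of Anonymous (2027) builds on Chowdhury et al. (2024), who obtain the same orders in $d$ for expert-choice routing. Chowdhury et al. (2026) obtain a dimension-free iteration count on a related task with four signed patterns, using aligned pretrained routers and minibatches of size $\widetilde\Omega(d^2)$.

The closest precursor of our first lemma is Lemma 4.1 of Chowdhury et al. (2023). They train token routers separately, on an auxiliary linear objective applied to the sum of the tokens, with order $n^2$ samples. Their joint-training theorem assumes that routing succeeds. We show that the ordinary BAR loss supplies a similar signal through hard top-$k$ selection.

Chen et al. (2022) use a zero-initialized router with randomized selection, and they exploit the fact that softmax router gradients sum to zero. We use both ideas. Kawata et al. (2025) and Liao & Kyrillidis (2025) study clustered and teacher–student tasks.

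**Learning in a few gradient steps.** Analyzing the first step is an established technique for two-layer networks (Ba et al., 2022; Damian et al., 2022). Wu et al. (2025) and Barnfield et al. (2025) analyze one or two steps for attention. Our data model goes back to Brutzkus & Globerson (2021), who prove an $O(d)$ sample bound for max-pooling networks.

**Expert selection in practice.** Abbasi et al. (2026) study batch-aware selection at inference time. Our lower bounds use the familiar fact that unselected routes receive no gradient, whose consequences Yoon et al. (2026) examine in language models.

## 2 The Hierarchical MoE Routing Model

### 2.1 Expert-Choice Routing

A *batch* is one input $x=[x^{(1)},\dots,x^{(n)}]\in\mathbb R^{d\times n}$, with $n\ge2$. Expert $s\in[N]$ has a fixed sign $a_s\in\{\pm1\}$ and the activation

$$\phi_s(p)=\sum_{r=1}^m \mathrm{ReLU}\langle w_{s,r},p\rangle .$$

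Its token-level router $\theta_s$ keeps the $v\in[n]$ tokens with the largest scores $\langle\theta_s,x^{(j)}\rangle$, breaking ties by position. The gates $H_{s,j}$ are the softmax of these $v$ scores, and are zero on the other tokens. The expert-choice model is

$$f_{\rm P}(x)=\sum_{s=1}^N a_sF_s(x),\qquad F_s(x)=\sum_{j=1}^n H_{s,j}\,\phi_s(x^{(j)}).\tag{1}$$

### 2.2 Batch-Aware Hierarchical Routing

BAR adds logits $g_s(x)=\langle u_s,\bar x\rangle$, where $\bar x=\sum_j x^{(j)}$. It selects the $k$ experts with the largest logits. We break ties uniformly at random, independently for each batch. The gates $G_s$ are the softmax of the selected logits, and are zero on the other experts. The output is

$$f(x)=\sum_{s=1}^N G_s\,a_sF_s(x).\tag{2}$$

One batch costs $Nv$ token–expert evaluations under (1) and $kv$ under (2).

## 3 Theoretical Training Convergence and Generalization Guarantees

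### 3.1 Key Theoretical Insights

For a batch with label $y$, call an expert *matched* if $a_s=y$ and *opposed* otherwise.

**(I1). Untrained experts are enough to train the batch-level router.** Since $F_s\ge0$, a matched expert helps whichever tokens it reads. The first update therefore ranks all matched experts above all opposed ones (Lemma 1).

**(I2). Competition among matched experts preserves their total lead.** The ranking may change later, but the total lead is enough for correct prediction (Lemma 2).

**(I3). The sample size is set by memorization.** A minibatch of $B$ batches creates a lead of order $1/N$. The irrelevant tokens of one training batch shift its logits by order $n/(kB)$. These quantities cross at $B\asymp nN/k$ (Theorems 1 and 2).

### 3.2 Problem Setup

Throughout, $C$ and $c$ are sufficiently large and sufficiently small absolute constants, and $0<\delta<1/2$.

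**(a) Network architecture.** Let $S_y=\{s:a_s=y\}$ and $N_0=\min_y|S_y|\ge1$. We take $2\le k\le N$. For $k=1$ the batch-level router has zero gradient and cannot learn.

**(b) Data model.** The patterns $o_{+1}$, $o_{-1}$ and $q\in Q$ are orthonormal. A pair $(x,y)$ is *admissible* if one token is $o_y$ and the other $n-1$ tokens, called the *background*, lie in $Q$. The distribution $\mathcal D$ is supported on admissible pairs and has balanced labels.

Let $n_p(x)$ count the copies of pattern $p$ in $x$. The background is irrelevant in the sense that $\mathbb E[y\,n_q]=0$ for all $q\in Q$. Its tokens may be dependent. Define

$$\rho=\max_{q\in Q}\mathbb P(n_q>0),\qquad \kappa=\max_{q\in Q,\ x\in\operatorname{supp}\mathcal D}n_q(x)\le n-1 .$$

The earlier analyses take pattern frequencies of order $1/d$.

A model *has margin $\gamma$* if $yf(x)\ge\gamma$ for every admissible pair and every way of breaking ties. A positive margin implies zero test error.

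**(c) Method.** Each SGD iteration averages gradients over a *minibatch* of $B$ fresh batches. It updates $u_s,\theta_s,w_{s,r}$ simultaneously, with step sizes $\eta_{\rm S}>0$ and $\eta_{\rm P},\eta_e\ge0$. As in Anonymous (2027), gradients are taken of the loss $1-yf(x)$ unless we say otherwise. We write $f^{(t)}$ for the model after $t$ iterations.

**(d) Initialization.** The token-level routers are arbitrary. We use two assumptions.

- **(A1)** $u_s^{(0)}=0$ for all $s$.
- **(A2)** $0<\alpha\le\phi_s^{(0)}(p)\le\beta$ for every expert $s$ and pattern $p$. We put $\chi=\beta/\alpha$.

Under (A1) the selected set is uniform. This is a precise form of the initial selection with probability $k/N$ and gates of order $1/k$ that Anonymous (2027) uses in its proofs.

Assumption (A2) does not appear in that paper. It requires no knowledge of the task, and Gaussian weights satisfy it (Lemma 4). Section 3.4 replaces each assumption in turn.

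### 3.3 Formal Learning Dynamics and Generalization Results

**Condition 1.** (A1) and (A2) hold, $\eta_e\le\alpha/(2m)$, $n\kappa\rho(\chi-1)\le1/64$, and

$$B\ge C\chi^2\,\frac Nk\,n\kappa(1+n\kappa\rho)\log\frac{nNB}{\delta}.\tag{3}$$

If $\rho\le\delta/(3nB^2)$, then (3) may be replaced by

$$B\ge C\chi^2\,\frac Nk\Big(n\kappa+\log\frac N\delta\Big).\tag{4}$$

**Lemma 1 (The first step sorts the experts).** *Assume Condition 1 and let $\Delta=\eta_{\rm S}\alpha/(4N)$. With probability at least $1-\delta$:*

*(i) $\langle u_s^{(1)}-u_b^{(1)},o_y\rangle\ge3\Delta/2$ for both labels $y$, all $s\in S_y$ and all $b\notin S_y$;*

*(ii) $|\langle u_s^{(1)},q\rangle|\le\Delta/(8n)$ for all $s$ and all $q\in Q$.*

The next lemma is deterministic and does not need a perfect ranking.

**Lemma 2 (A total lead implies correct prediction).** *Let $(x,y)$ be admissible. Suppose that*

$$\phi_s(p)\ge\alpha/2,\qquad\phi_b(p)\le2\beta\qquad\text{for all }s\in S_y,\ b\notin S_y,\ p\in Q\cup\{o_y\}.\tag{5}$$

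*If $\sum_{s\in S_y}\big(g_s(x)-\max_{b\notin S_y}g_b(x)\big)\ge10\chi k$, then $yf(x)\ge\alpha/4$.*

**Theorem 1 (Dimension-free generalization after one step).** *Assume Condition 1. With probability at least $1-\delta$, (i) and (ii) hold.*

*(i) The model $f^{(1)}$ has margin $\alpha/4$, provided that either $k\le N_0$ or*

$$\eta_{\rm S}\ge\frac{40\chi kN}{\alpha N_0}.\tag{6}$$

*(ii) For every $\eta_{\rm S}>0$, the weights after one step have margin $\alpha/2$ when evaluated with $k=v=1$.*

*(iii) Fix $T\ge1$ and let $L=\beta+m\eta_eT$. Suppose that (6) holds and that*

$$\rho T\le\frac{c\alpha}{Ln\kappa N},\qquad B\ge\frac{CLn\kappa N}{\alpha}\log\frac{nBT}{\delta}.$$

*Then, with probability at least $1-2\delta$, all of $f^{(1)},\dots,f^{(T)}$ have margin $\alpha/4$.*

Consider experts with independent $\mathcal N(0,\tau^2)$ weights and width $m\ge C(1+n\kappa\rho)^2\log(Nd/\delta)$. By Lemma 4, with probability at least $1-\delta$ they satisfy $\alpha\ge m\tau/3$, $\chi\le2$ and $n\kappa\rho(\chi-1)\le1/64$. For $k\le N_0$, any common learning rate $\eta\le\tau/6$ then works for all three groups of weights.

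Since $\rho\le1$, the sample size has a bound independent of $d$ for every distribution in our model. For $\kappa=1$ and $\rho=O(1/n)$, it is $\widetilde O(nN/k)$. Part (ii) lowers the inference cost from $kv$ evaluations to one.

For the lower bounds, let $\mathcal D_0$ have $|Q|=d-2$ and a uniformly random $(n-1)$-subset of $Q$ as its background. The tokens appear in uniformly random order. Both choices are independent of the label.

**Theorem 2 (The sample size is tight for SGD).** *Let $N$ be even, $2\le k\le N/4$, $v<n$ and $n\ge CN$. There is an initialization satisfying (A1) and (A2), with $\chi=1$ and $N_0=N/2$, that has the following property. Train on $\mathcal D_0$ with any step sizes, any $B\le cnN/k$ and any $T\le c\sqrt d/(nB)$. With probability at least $1/10$, each of $f^{(1)},\dots,f^{(T)}$ misclassifies a batch in the support of $\mathcal D_0$.*

For large $d$, this covers every run on at most $cnN/k$ batches in total. Condition (4) then gives the matching upper bound without a logarithm. In this regime, the worst-case cost of reaching zero error with probability $0.95$ is $\Theta(nN/k)$ batches, or $\Theta(nNv)$ token–expert evaluations.

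This cost does not depend on $k$: a smaller $k$ makes each batch cheaper but requires proportionally more batches. The next theorem shows that having a batch-level router can nevertheless save a great deal.

**Theorem 3 (Separation from expert-choice routing).** *Let $n\ge CN(v+\log d)$. Initialize the token-level routers of (1) as centered isotropic Gaussians, with arbitrary experts. Train $f_{\rm P}$ by SGD on fresh batches from $\mathcal D_0$, with any loss, step sizes and minibatch size. If training uses at most $cd$ token–expert evaluations, then with probability at least $0.9$ the final model satisfies $\mathbb P(yf_{\rm P}(x)\le0)\ge0.49$.*

Fix $N,k,v$ and take $n=\lceil CN(v+\log d)\rceil$. With the same token-level routers and Gaussian experts, Theorem 1 and (4) give zero error from $O(\log d)$ evaluations. The saving is therefore $\Omega(d/\log d)$.

### 3.4 Other Initializations and Losses

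We first remove (A1). We also allow any loss $\ell(yf)$ with $\lambda:=-\ell'(yf)\in[0,1]$, such as the hinge or logistic loss. Let $\mathbf 1_y$ indicate that the label is $y$, and put

$$\Pi=\Big(\sum_{s\in S_{+1}}G_s\Big)\Big(\sum_{s\in S_{-1}}G_s\Big).$$

We call the initial model *$\mu$-mixing* if $\mathbb E[\mathbf 1_y\lambda\Pi]\ge\mu>0$ for both labels. This asks that experts of both signs are sometimes selected together on a batch where $\lambda>0$.

**Theorem 4 (General batch-level routers and losses).** *Assume (A2). Suppose that the initial model is $\mu$-mixing and has $|g_s(x)|\le g_0$ for all $s$ and all admissible batches. Let $\eta_e\le\alpha/(2m)$ and*

$$\chi-1\le\frac{\mu}{4N},\quad \rho\le\frac{c\mu}{n\kappa N},\quad B\ge\frac{Cn\kappa N}{\mu}\log\frac{nB}{\delta},\quad \eta_{\rm S}\ge\frac{4N}{\alpha\mu}\Big(g_0+\frac{10k}{N_0}\Big).$$

*Then $f^{(1)}$ has margin $\alpha/4$ with probability at least $1-\delta$. On this event, if $\ell$ is the hinge loss and $\alpha>4$, then $f^{(t)}=f^{(1)}$ has zero population loss for all $t\ge1$.*

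Lemma 5 gives a constant $\mu$ for small Gaussian routers with the linear loss. It does the same for the zero router with the hinge loss, balanced signs and odd $k$.

We now replace (A2) by the pretraining hypotheses of Anonymous (2027), which allow activations to vanish.

**(A3)** We have $v\ge2$. Initially, $\phi_s(p)\le\beta$ and $|\langle\theta_s,p\rangle|\le\frac12\log v$ for all $s$ and $p$. There is $p_0>0$ such that, for each $y$, some $s_y\in S_y$ has these initial properties:

- Given label $y$, it puts gate at least $1/v$ on $o_y$ with probability at least $p_0$.
- At least $p_0m$ of its neurons have positive inner product with $o_y$.
- $\langle\theta_{s_y},o_y-q\rangle\ne0$ for every $q\in Q$.

**Theorem 5 (Two steps for pretrained experts).** *Assume (A1) and (A3). Put $\gamma=p_0^3/(32Nv^2)$ and $\epsilon=\gamma/(100n\kappa N)$. Suppose that $\rho\le\epsilon/24$ and $B\ge C\epsilon^{-2}\log(nNB/\delta)$. Freeze the batch-level router during the first iteration. For every $\eta_{\rm S}>0$, every sufficiently small $\eta_{\rm P}>0$, and then every sufficiently large $\eta_e$, the model $f^{(2)}$ has a positive margin with probability at least $1-\delta$.*

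This is the algorithm of Anonymous (2027) with one warm-up iteration. The step sizes may depend on $d$, but the sample size does not.

## 4 Conclusion

BAR learns this task in one step from a dimension-free number of samples. The bound is tight for SGD in the regime of Theorem 2, and the advantage over expert-choice routing can grow almost linearly with $d$.

Our proofs use the fact that the label is a linear function of $\bar x$, as it is in Anonymous (2027). The lower bounds concern SGD on fresh batches and are not information-theoretic. For the linear loss, we prove stability only over a finite horizon. We do not treat token-choice routing, and we report no experiments.

## A Preliminaries

**Gradient calculations.** Write $\widehat{\mathbb E}$ for a minibatch average. Let $H_s(p)$ be the total gate that expert $s$ puts on copies of $p$. Define

$$R_s=ya_sF_s,\qquad A_s=G_s(R_s-yf)=\sum_{s'}G_sG_{s'}(R_s-R_{s'}).$$

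By orthonormality, one iteration makes the following changes along a pattern $p$. For the linear loss, $\lambda=1$.

$$\begin{aligned}
\langle u_s,p\rangle&\mathrel{+}=\eta_{\rm S}\,\widehat{\mathbb E}[\lambda A_sn_p],\\
\langle\theta_s,p\rangle&\mathrel{+}=\eta_{\rm P}\,\widehat{\mathbb E}\big[\lambda ya_sG_sH_s(p)(\phi_s(p)-F_s)\big],\\
\langle w_{s,r},p\rangle&\mathrel{+}=\eta_e\,\widehat{\mathbb E}[\lambda ya_sG_sH_s(p)]\,\mathbf 1\{\langle w_{s,r},p\rangle\ge0\}.
\end{aligned}\tag{7}$$

We use four consequences.

**(F1)** One iteration changes $\phi_s(p)$ by at most $m\eta_e\widehat{\mathbb E}[G_s\mathbf 1\{n_p>0\}]$. Suppose that all batches containing $p$ have label $y$, as always holds for $p=o_y$. Then $\phi_s(p)$ cannot decrease for $s\in S_y$ and cannot increase for $s\notin S_y$.

**(F2)** On a batch with label $y$, the terms within $S_y$ cancel, so

$$\sum_{s\in S_y}A_s=\sum_{s\in S_y,\ b\notin S_y}G_sG_b(F_s+F_b)\ge0 .$$

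**(F3)** If $yf\ge0$, then $A_b=-G_b(F_b+yf)\le0$ for every $b\notin S_y$.

**(F4)** When all $u_s$ vanish, the selected set is uniform and independent of the batch. Thus $\mathbb EG_s=1/N$, and $\mathbb E[G_sG_{s'}]=\frac{k-1}{kN(N-1)}$ for $s\ne s'$. Consequently,

$$\mathbb E[A_s\mid x,y]=\nu\Big(R_s-\frac1N\sum_{s'}R_{s'}\Big),\qquad \nu=\frac{k-1}{k(N-1)}\in\Big[\frac1{2N},\frac1N\Big].$$

**Probability tools.** The first three bounds are in Boucheron et al. (2013).

- *Bernstein's inequality.* For i.i.d. variables with $|X|\le X_0$ and $\mathbb EX^2\le V$, with probability at least $1-2e^{-\Lambda}$,
$$|\widehat{\mathbb E}X-\mathbb EX|\le\sqrt{2V\Lambda/B}+2X_0\Lambda/B.\tag{8}$$
- *Chernoff's bound.* A sum $Z$ of independent $[0,1]$ variables satisfies $\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$. This also holds for sampling without replacement (Hoeffding, 1963).
- *Gaussian concentration.* An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $z$ with probability at most $2e^{-z^2/(2L^2)}$.
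- *Gebelein's inequality (1941), in vector form.* Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\xi I$. Then $|\operatorname{Cov}(h(X),h'(X'))|\le|\xi|$ for all functions $h,h'$ with values in $[0,1]$.

## B Supporting Lemmas

**Lemma 3 (Occurrences of background patterns).** *Among $M$ independent batches, with probability at least $1-\delta$, each $q\in Q$ occurs in at most $6M\rho+\log_2(2nM/\delta)$ batches.*

*Proof.* Let $\rho_q=\mathbb P(n_q>0)$, so that $\sum_q\rho_q\le n$. Put $K=\lceil6M\rho+\log_2(nM/\delta)\rceil$. The probability that some pattern occurs in more than $K$ batches is at most

$$\sum_q\binom M{K+1}\rho_q^{K+1}\le nM\frac{(M\rho)^K}{K!}\le nM\Big(\frac{eM\rho}K\Big)^K\le nM2^{-K}\le\delta.\qquad\square$$

**Lemma 4 (Gaussian experts).** *Let the $w_{s,r}$ be independent $\mathcal N(0,\tau^2I)$ vectors. Let $0<\epsilon\le1/2$ and $m\ge4\pi\epsilon^{-2}\log(2Nd/\delta)$. With probability at least $1-\delta$, (A2) holds with $\alpha=(1-\epsilon)m\tau/\sqrt{2\pi}$ and $\chi\le1+4\epsilon$.*

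*Proof.* Each $\phi_s(p)$ has mean $m\tau/\sqrt{2\pi}$. It is a $\tau\sqrt m$-Lipschitz function of a standard Gaussian vector. Its relative deviation therefore exceeds $\epsilon$ with probability at most $2e^{-\epsilon^2m/(4\pi)}$. Take a union bound over at most $Nd$ pairs, and use $(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$. $\square$

The discussion after Theorem 1 uses $\epsilon=1/(256(1+n\kappa\rho))$.

**Lemma 5 (Mixing initializations).**

*(i) Use the linear loss and let $N_0\ge N/3$. Let the $u_s$ be independent $\mathcal N(0,\tau^2I)$ vectors with $0<\tau\le(n\sqrt{2\log(2nNd)})^{-1}$. With probability at least $1-C(1/n+\kappa\rho)$, the model is $c$-mixing and we may take $g_0=1$.*

*(ii) Use the hinge loss. If (A1) and (A2) hold, $N_0=N/2$, $k$ is odd and $\chi\le1+1/N$, then the model is $1/24$-mixing.*

*Proof.* (i) A Gaussian tail bound gives $|\langle u_s,p\rangle|\le1/n$ for all $s,p$ with probability at least $1-1/n\ge1/2$. On this event all logits lie in $[-1,1]$, so $1-\sum_sG_s^2\ge1-\max_sG_s\ge(1+e^2)^{-1}$. For fixed $x$ the logits are exchangeable. Hence

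$$\mathbb E_u\Pi=\frac{|S_{+1}||S_{-1}|}{N(N-1)}\,\mathbb E_u\Big[1-\sum_sG_s^2\Big]\ge\frac1{9(1+e^2)} .$$

For two batches $x,x'$, the standardized logit vectors have cross-covariance $\xi I$, where $\xi$ is the cosine between $\bar x$ and $\bar x'$. Since $\|\bar x\|^2\ge n$,

$$0\le\xi\le\frac{1+\sum_qn_q(x)n_q(x')}{n}.$$

Average Gebelein's inequality over independent $x,x'$, and use $\sum_q(\mathbb En_q)^2\le n\kappa\rho$. This gives

$$\operatorname{Var}_u\big(\mathbb E_{\mathcal D}[\mathbf 1_y\Pi]\big)\le1/n+\kappa\rho .$$

Chebyshev's inequality, applied to both labels, proves (i).

(ii) By (F4), $\mathbb E\Pi\ge(k-1)/(4k)\ge1/6$. By symmetry, selected sets with an opposed majority contribute half of this expectation. On these sets,

$$yf\le\frac{(k-1)\beta-(k+1)\alpha}{2k}\le0,$$

so $\lambda=1$. Each label has probability $1/2$. $\square$

## C Proof of Main Lemmas and Theorems

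### C.1 Proof of Lemma 1

Initially $F_s\in[\alpha,\beta]$, whatever the token-level routers are. Thus $|A_s|\le2\beta/k$ if $s$ is selected, and $A_s=0$ otherwise.

**Discriminative directions.** By (7), $\langle u_s^{(1)},o_y\rangle=\eta_{\rm S}\widehat{\mathbb E}[\mathbf 1_yA_s]$. For $s\in S_y$ and $b\notin S_y$, (F4) gives

$$\mathbb E[\mathbf 1_y(A_s-A_b)]=\nu\,\mathbb E[\mathbf 1_y(F_s+F_b)]\ge\frac{\alpha}{2N}.$$

Apply (8) to $\mathbf 1_yA_s$ with $X_0=2\beta/k$, $V=4\beta^2/(kN)$ and $\Lambda=\log(12N/\delta)$. Under either (3) or (4), all $2N$ averages lie within $\alpha/(16N)$ of their means, except with probability $\delta/3$. The empirical gap is then at least $3\alpha/(8N)$, which proves (i).

**Rare background directions.** For (ii) we need $|\widehat{\mathbb E}[A_sn_q]|\le\alpha/(32nN)$. Call $q$ *rare* if $\rho_q\le\rho_*:=\delta/(3nB^2)$.

Some rare pattern occurs in two batches with probability at most $B^2n\rho_*/2=\delta/6$. Otherwise, every rare $q$ satisfies

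$$|\widehat{\mathbb E}[A_sn_q]|\le\frac{2\beta\kappa}{kB}\le\frac{\alpha}{32nN},$$

under either (3) or (4). If $\rho\le\rho_*$, all patterns are rare and we are done.

**Other background directions.** At most $n/\rho_*$ patterns remain. Since $\mathbb E[yn_q]=0$, every expert $s'$ satisfies

$$|\mathbb E[n_qR_{s'}]|=\Big|\mathbb E\Big[yn_q\Big(F_{s'}-\frac{\alpha+\beta}2\Big)\Big]\Big|\le\frac{\kappa\rho(\beta-\alpha)}2 .$$

By (F4) and Condition 1,

$$|\mathbb E[A_sn_q]|\le\frac{\kappa\rho(\beta-\alpha)}N\le\frac{\alpha}{64nN}.$$

Apply (8) with $X_0=2\beta\kappa/k$, $V=4\beta^2\kappa^2\rho/(kN)$ and $\Lambda=\log(18n^2B^2N/\delta^2)$. Except with probability $\delta/3$, all the remaining deviations are at most

$$\beta\kappa\sqrt{\frac{8\rho\Lambda}{kNB}}+\frac{4\beta\kappa\Lambda}{kB}\le\frac{\alpha}{64nN},$$

by (3). This proves (ii). The failure probabilities sum to less than $\delta$. $\square$

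### C.2 Proof of Lemma 2

If no opposed expert is selected, then $yf\ge\alpha/2$. Otherwise, let $M=\max_{b\notin S_y}g_b$. Every matched expert with $g_s>M$ outranks a selected expert, so it is selected too. Since $e^z\ge z$,

$$\sum_{\text{selected }s\in S_y}e^{g_s-M}\ \ge\ \sum_{s\in S_y}(g_s-M)_+\ \ge\ 10\chi k .$$

The same sum over the selected opposed experts is at most $k$. Their total gate is therefore at most $1/(10\chi)$. By (5),

$$yf\ge\frac\alpha2-\frac{\alpha/2+2\beta}{10\chi}\ge\frac\alpha4.\qquad\square$$

### C.3 Proof of Theorem 1

Work on the event of Lemma 1.

**Parts (i) and (ii).** On every admissible batch, each matched logit exceeds each opposed logit by at least $3\Delta/2-\Delta/4\ge\Delta$. By (F1), the first step changes each activation by at most $m\eta_e/k\le\alpha/4$. Hence (5) holds.

If at most $N_0$ experts are selected, all of them are matched. Then $yf\ge\alpha/2$, whichever tokens they read. This proves (ii) and the case $k\le N_0$ of (i). Under (6), the total lead is at least $N_0\Delta\ge10\chi k$, so Lemma 2 proves the other case.

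**Part (iii).** Apply Lemma 3 to all $BT$ training batches. Except with probability $\delta$, each background pattern occurs in at most $K$ of them, where

$$\frac KB\le\frac{\alpha}{64Ln\kappa N}.$$

By (F1), each $\phi_s(q)$ stays within $m\eta_eK/B\le\alpha/2$ of its initial value. Together with the monotonicity along $o_y$ in (F1), this gives (5) at all times $t\le T$.

All activations are at most $L$, so $|A_s|\le2L$. The later iterations thus change $\langle u_s,q\rangle$ by at most $2\eta_{\rm S}L\kappa K/B\le\Delta/(8n)$ in total. Therefore

$$|\langle u_s^{(t)},q\rangle|\le\frac{\Delta}{4n}\qquad(1\le t\le T).\tag{9}$$

Define

$$\Gamma_y^{(t)}=\frac1{|S_y|}\sum_{s\in S_y}\langle u_s^{(t)},o_y\rangle-\max_{b\notin S_y}\langle u_b^{(t)},o_y\rangle .$$

Lemma 1 gives $\Gamma_y^{(1)}\ge3\Delta/2$. Suppose that $\Gamma_y^{(t)}\ge3\Delta/2$ for both labels. By (9), the total lead on any admissible batch is at least $N_0(3\Delta/2-\Delta/2)\ge10\chi k$. So $f^{(t)}$ has margin $\alpha/4$ by Lemma 2.

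In particular, every batch in the next minibatch is classified correctly. By (F2), the average in $\Gamma_y$ cannot decrease. By (F3), the maximum cannot increase. Hence $\Gamma_y^{(t+1)}\ge\Gamma_y^{(t)}$, which closes the induction. $\square$

### C.4 Proof of Theorem 2

Take $N/2$ experts of each sign. Set $w_{s,r}=(\alpha/m)\sum_pp$, summing over all patterns, so that $\phi_s(p)=\alpha$. Set $\theta_s=-(o_{+1}+o_{-1})$ and $u_s=0$.

**Step 1: exact dynamics.** Some two training batches share a background pattern with probability at most $\binom{BT}2(n-1)^2/(d-2)\le0.01$. Assume from now on that this does not happen.

Each training batch then has a background on which all weights still have their initial values. By induction on (7), every selected expert reads $v$ background tokens, has $F_s=\alpha$, and has zero token-router gradient. The logit of expert $s$ on a training batch with label $y$ is $z_s^y:=\langle u_s,o_y\rangle$.

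Put $\omega=2\eta_{\rm S}\alpha/(kB)$. If the selected set contains $h$ opposed experts, then

$$\frac{\eta_{\rm S}}BA_s=\begin{cases}\omega h/k,&s\text{ selected and matched},\\-\omega(k-h)/k,&s\text{ selected and opposed}.\end{cases}\tag{10}$$

Only *mixed* sets, those with $0<h<k$, move the router. At all times, $z_s^y\ge0$ on $S_y$ and $z_s^y\le0$ off $S_y$. Let $D$ be the largest number of mixed training sets containing any one expert. Then $|z_s^y|\le\omega D$ throughout training.

**Step 2: $D<(n-1)/32$, except with probability $0.02$.** Let $B_0=6400$.

Suppose first that $B\le B_0$. An opposed expert with $z_b^y<0$ is never again selected on label $y$, because at least $k$ matched experts outrank it. Each iteration containing a mixed set of label $y$ therefore removes a new opposed expert. There are at most $N/2$ such iterations per label. Hence $D\le B_0N<(n-1)/32$.

Suppose now that $B>B_0$. Reveal the first minibatch one batch at a time. Call $s\in S_y$ *covered* once it has appeared in a mixed set of label $y$. Each batch covers a given $s$ with probability at least $\frac12\cdot\frac kN\cdot\frac12$.

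While fewer than $k$ members of $S_y$ are covered, at least $N/4$ are uncovered. The expected number newly covered by the next batch is then at least $k/16$. Stop when $k$ are covered or the minibatch ends, and let $\zeta$ be the stopping time. Fewer than $2k$ experts are covered at time $\zeta$, so $(k/16)\mathbb E\zeta\le2k$.

By Markov's inequality, fewer than $k$ are covered at the end with probability at most $32/B$. So, except with probability $0.01$, each label has $k$ matched experts with $z_s^y>0$ after the first iteration. All later training sets are then entirely matched, and the router never moves again.

In that case $D$ is at most the maximum of $N$ variables with law $\mathrm{Bin}(B,k/N)$. Put $D_0=\lceil(n-1)/32\rceil$. Since $Bk/N\le cn$ and $n\ge CN$, this maximum reaches $D_0$ with probability at most

$$N(ecn/D_0)^{D_0}\le N2^{-D_0}\le0.01 .$$

**Step 3: a misclassified batch.** Let $(x_1,y_1)$ be the first training batch, and let $h$ be the number of opposed experts selected on it. The variable $Z=h(k-h)/k^2$ is at most $1/4$, and $\mathbb EZ\ge1/8$ by (F4). Hence $\mathbb P(Z\ge1/16)\ge1/3$. By the symmetry $h\leftrightarrow k-h$, we have $k/16\le h\le k/2$ with probability at least $1/6$. Assume this as well.

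Let $I$ be the set of matched experts selected on $x_1$, so that $k/2\le|I|<k$. Form $x'$ from $x_1$ by replacing $o_{y_1}$ with $o_{-y_1}$. Then $(x',-y_1)$ lies in the support of $\mathcal D_0$. By (10), at every time $1\le t\le T$,

$$g_s(x')\ge\omega\Big(\frac{n-1}{16}-D\Big)>\omega D\ge g_b(x')\qquad(s\in I,\ b\notin I).$$

So $I$ is selected on $x'$ and carries more than half of the total gate.

Every expert reads only background tokens of $x'$. In training, these occurred only with label $y_1$. By (F1), $F_s(x')\ge\alpha$ on $S_{y_1}$ and $F_s(x')\le\alpha$ off $S_{y_1}$. Thus $y_1f^{(t)}(x')>0$, and $x'$ is misclassified.

All the events hold together with probability at least $1/6-0.03>1/10$. $\square$

### C.5 Proof of Theorem 3

Put $\gamma=1/(100N)$, and note that $d>n\ge CN$. For each $s$ and $y$, the number of background patterns that initially score above $o_y$ is uniform on $\{0,\dots,|Q|\}$. It is below $\gamma|Q|$ with probability at most $2\gamma$. With probability at least $0.96$, therefore, each expert $s$ has a set $Q_s$ of at least $\gamma|Q|$ patterns scoring above both discriminative patterns. Fix such an initialization.

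For any loss, one batch changes $\theta_s$ only in the span of the $v$ tokens that $s$ selects. During training, $s$ selects at most $BTv\le cd/N\le\gamma|Q|/2$ patterns. So at all times, at least $\gamma|Q|/2$ members of $Q_s$ have never been selected by $s$ and keep their initial scores.

Call a batch *screened* if, for every $s$, it contains at least $v$ such patterns. Given the past, their number in a fresh batch is hypergeometric, with mean at least

$$(n-1)\gamma/2\ge2v+32\log d .$$

By Chernoff's bound, a fresh batch fails to be screened with probability at most $Nd^{-4}\le d^{-3}$. As $BT\le d$, all training batches are screened with probability at least $1-d^{-2}$. On this event, induction shows that no discriminative token is ever selected and that the scores of $o_{\pm1}$ never change.

Now draw a test background and token order. They are screened with probability at least $1-d^{-3}$. In that case $f_{\rm P}$ takes the same value for both choices of the discriminative token, so at least one of the two labels is misclassified. The test error is at least $(1-d^{-3})/2\ge0.49$. $\square$

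### C.6 Proof of Theorem 4

By Chernoff's bound and Lemma 3, the following hold together with probability at least $1-\delta$:

- $\widehat{\mathbb E}[\mathbf 1_y\lambda\Pi]\ge\mu/2$ for both labels;
- each background pattern occurs in at most $B\mu/(32n\kappa N)$ batches.

Put $E=\eta_{\rm S}\alpha\mu/N$, and note that $\chi\le2$. We bound three contributions to the change in logits.

1. By (F2), $\sum_{s\in S_y}A_s\ge2\alpha\Pi$ on label $y$. The average of $\langle u_s,o_y\rangle$ over $S_y$ therefore increases by at least $E$.
2. For $b\notin S_y$, we have $A_b=G_b(-F_b-yf)\le\beta-\alpha$ on label $y$. So $\langle u_b,o_y\rangle$ increases by at most $E/4$.
3. Since $|A_s|\le2\beta\le4\alpha$, each background coordinate changes by at most $E/(8n)$.

On any admissible batch, the average matched logit now exceeds every opposed logit by at least

$$E-\frac E4-\frac E4-2g_0\ge\frac{20k}{N_0}.$$

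Each activation changes by at most $m\eta_e\le\alpha/2$, so (5) holds. Lemma 2 gives margin $\alpha/4$. If $\alpha>4$, the hinge loss and its gradient vanish on every admissible batch, so the weights never change again. $\square$

### C.7 Proof of Theorem 5

Let $U=m\eta_e\ge2\beta/\epsilon$, and write $\psi_s=\phi_s/U$. The selected sets are uniform in both iterations. By (F1), $\psi_s^{(1)}(p)\le\epsilon/2+1/k\le1$. In the second iteration, therefore, $|A_s|/U\le2/k\le1$.

Apply Lemma 3 and (8), conditionally on the past. With probability at least $1-\delta$, the following hold in both iterations:

- each background pattern occurs in at most $\epsilon B/2$ batches;
- for all $s$ and $y$, the averages of $\mathbf 1_yG_sH_s(o_y)$ and $\mathbf 1_yA_s/U$ are within $\epsilon$ of their means.

By (F1), up to time $2$,

$$\psi_s(q)\le\epsilon\quad(s\in[N],\ q\in Q),\qquad\psi_b(o_y)\le\epsilon\quad(b\notin S_y).\tag{11}$$

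**First iteration.** By (A3) and (F4), $\mathbb E[\mathbf 1_yG_{s_y}H_{s_y}(o_y)]\ge p_0/(2Nv)$. Summing (7) over the active neurons gives

$$\psi^{(1)}_{s_y}(o_y)\ge p_0\Big(\frac{p_0}{2Nv}-\epsilon\Big)\ge\frac{p_0^2}{4Nv}.$$

Each token score moves by at most $\eta_{\rm P}\beta$. Take $\eta_{\rm P}$ so small that

$$\eta_{\rm P}\beta\le0.1,\qquad 2\eta_{\rm P}\beta<\min_{y,q}|\langle\theta^{(0)}_{s_y},o_y-q\rangle| .$$

Then $s_y$ selects $o_y$ on the same batches as before. Each order statistic of the background scores moves by at most $0.1$. So the gate of $s_y$ on $o_y$ is at least $e^{-0.2}\ge1/2$ times its initial value.

Moreover, any two scores of one expert now differ by at most $\log v+0.2$. Every expert therefore has

$$H_s(o_y)\le\frac{ve^{0.2}}{ve^{0.2}+v-1}\le\frac34.\tag{12}$$

Fix $y$. At time $1$, put $W_s=\psi_s(o_y)\,\mathbb E[\mathbf 1_yH_s(o_y)]$ for $s\in S_y$, and $W_s=0$ otherwise. Then

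$$W_{s_y}\ge\frac{p_0^2}{4Nv}\cdot\frac{p_0}{4v}=2\gamma .$$

Call $s$ *strong* if $W_s\ge\gamma$, and *weak* otherwise. Strong experts are matched.

**Second iteration, batch-level router.** By (11), $|\mathbb E[\mathbf 1_yR_s]/U-W_s|\le\epsilon$ for every $s$. Each background coordinate of $u_s^{(2)}$ has size at most $\eta_{\rm S}U\kappa\epsilon/2$. By (F4), for every weak $s$ and every admissible $(x,y)$,

$$\frac{g^{(2)}_{s_y}(x)-g^{(2)}_s(x)}{\eta_{\rm S}U}\ge\nu(\gamma-2\epsilon)-2\epsilon-n\kappa\epsilon\ge\frac{\gamma}{4N}.$$

Thus $s_y$ is selected whenever a weak expert is. The weak experts carry total gate at most $Ne^{-\eta_{\rm S}U\gamma/(4N)}$.

**Second iteration, token-level routers.** Let $s$ be strong. By (11) and (12), on label $y$,

$$\psi_s(o_y)-F_s/U\ge\psi_s(o_y)/4-\epsilon .$$

By (7), the score of $o_y$ increases by at least $\eta_{\rm P}U\big(W_s/(4N)-2\epsilon\big)$. Each background score changes by at most $\eta_{\rm P}U\epsilon$. Hence, for every $q\in Q$,

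$$\langle\theta_s^{(2)},o_y-q\rangle\ge\frac{\eta_{\rm P}U\gamma}{8N}-\log v-0.2 .$$

**Prediction.** Take $\eta_e$ large enough that the last bound is at least $\log v$ and that $Ne^{-\eta_{\rm S}U\gamma/(4N)}\le1/2$. The strong experts then carry at least half of the batch-level gate. Each of them puts at least half of its token-level gate on $o_y$. By (F1), each also has $\psi_s^{(2)}(o_y)\ge W_s\ge\gamma$. Together with (11), this gives

$$yf^{(2)}(x)\ge U\Big(\frac\gamma4-\epsilon\Big)>0$$

for every admissible pair. $\square$
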